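# Fully plastic dendritic microcircuits converge to backpropagation without weak feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic microcircuits are a prominent proposal for how the cortex could approximate error backpropagation. The existing guarantee concerns a single weight update, requires vanishing feedback, and assumes that lateral and top-down weights already have their ideal values. Here we analyse the circuit while all its synapses learn together, at any depth and any fixed feedback strength. We keep the architecture and the two basal plasticity rules, match their learning rates, and let apical synapses mirror the connections they reciprocate. With weight decay, we prove that from every initial condition and on every bounded data stream, the circuit reaches and never leaves a regime in which its normalized updates equal those of backpropagation up to $O(\sqrt\beta)$, where $\beta$ is the teaching strength. The error is $O(\beta)$ when hidden activity is uniformly of full rank. If teaching fades like $1/t$, online learning on a finite training set converges to an exact critical point of the regularized loss. Finally, we show that with any other ratio of learning rates, or with the original apical rule at any rate, a hidden weight can move against the direction that backpropagation prescribes.

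## 1 Introduction

Backpropagation (backprop; Rumelhart et al., 1986) tells each synapse of a deep network how to change so as to improve the output. Whether neural tissue can compute such instructions has been doubted for almost as long as the algorithm has been in use (Crick, 1989). Many current proposals locate the computation in dendrites (von Hünerbein et al., 2026).

In the model of Sacramento et al. (2018), interneurons cancel the predictable part of the top-down input to pyramidal cells, and the remainder acts as an error. Their main theorem states that the resulting weight update approaches that of backprop under two hypotheses. First, apical coupling, interneuron nudging and teaching all vanish with a common parameter, so that errors shrink by that factor at every layer. Second, lateral and top-down weights are exact copies of the forward weights, up to sign and transposition. The second hypothesis is delicate, because learning changes the forward weights and the error is a small difference of two large inputs. The authors leave the analysis of the coupled plasticity rules open.

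Here we analyse the coupled system and remove both hypotheses, except that teaching must be weak or fading. The ideal weight configuration becomes a conclusion of the theory. This requires a specific ratio between two learning rates and a different rule for apical synapses, and we prove that neither requirement can be dropped.

We first describe the model. We then show that entire learning trajectories follow backprop, and that this behaviour attracts every initial condition. Finally, we give the counterexamples and a local implementation in continuous time. All proofs are in the supplementary material (SM).

## 2 Fully plastic dendritic microcircuits

### 2.1 Neuron and network model

We use the noise-free network of Sacramento et al. (2018), with attenuation factors absorbed into the weights. Layers are numbered $0,\dots,N$, with $N\ge2$ and arbitrary widths. The input is $r_0=x$ and the target is $y$. Pyramidal cells in layer $k$ have somatic potentials $u_k$ and rates $r_k=\phi(u_k)$. For $k\ge2$, each has a partner interneuron in layer $k-1$, and $w_k$ denotes the potentials of these interneurons.

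There are four kinds of weights: forward ($W_k$, $k\ge1$), and for $k\ge2$ pyramidal-to-interneuron ($V_k$), top-down ($B_k$) and interneuron-to-pyramidal ($P_k$). They produce the dendritic potentials

$$v_k=W_kr_{k-1},\qquad z_k=V_kr_{k-1},\qquad a_{k-1}=B_kr_k+P_k\phi(w_k).$$

With a common passive time constant $\tau$, the somata obey

$$\begin{aligned}
\tau\dot u_k&=-u_k+v_k+\gamma a_k\qquad(k<N),\\
\tau\dot u_N&=-u_N+v_N+\tfrac{\beta}{1-\beta}(y-u_N),\\
\tau\dot w_k&=-w_k+z_k+\tfrac{\lambda}{1-\lambda}(u_k-w_k).
\end{aligned}\tag{1}$$

The fixed points satisfy

$$u_k=v_k+\gamma a_k,\qquad u_N=(1-\beta)v_N+\beta y,\qquad w_k=(1-\lambda)z_k+\lambda u_k.\tag{2}$$

The original theorem takes $\gamma=\lambda=\beta\to0$. For us, the feedback strength $\gamma>0$ and the interneuron nudging $\lambda\in(0,1)$ are arbitrary and fixed. Only the teaching strength $\beta\in(0,1)$ will be small. We write $g=\gamma(1-\lambda)$.

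The transfer function is $C^2$, with $\phi'>0$ and with $\phi,\phi',\phi''$ bounded. The logistic function and $\tanh$ are examples. At time $t$ the network sees a finite batch of patterns $(x,y)$, which are uniformly bounded and piecewise continuous in $t$ but otherwise arbitrary. A batch of size one is online learning.

### 2.2 Synaptic learning rules

Let $\mathrm E$ denote the batch average. Basal synapses follow the dendritic prediction rules of the original model (Urbanczik and Senn, 2014), with optional weight decay $\alpha\ge0$:

$$\begin{aligned}
\dot W_k&=\eta_k\,\mathrm E\big[(\phi(u_k)-\phi(v_k))\,r_{k-1}^T\big]-\alpha\beta W_k,\\
\dot V_k&=\eta_k^{\mathrm I}\,\mathrm E\big[(\phi(w_k)-\phi(z_k))\,r_{k-1}^T\big]-\alpha\beta V_k.
\end{aligned}\tag{3}$$

We set $\eta_k=g^{k-N}$ and $\eta_k^{\mathrm I}=\rho\,\eta_k/\lambda$ with $\rho>0$. The rates are *matched* if $\rho=1$.

Each apical synapse relaxes, at an arbitrary fixed rate $\nu>0$, towards the connection that runs in the opposite direction, with a minus sign for interneurons:

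$$\dot B_k=\nu(W_k^T-B_k),\qquad \dot P_k=-\nu(V_k^T+P_k).\tag{4}$$

This is the averaged form of a weight mirror (Akrout et al., 2019). Section 3.4 derives it from a local rule. It replaces the original apical rules, in particular the silencing rule

$$\dot P_k=-\kappa\,\mathrm E\big[a_{k-1}\phi(w_k)^T\big].\tag{5}$$

As in the original analysis, plasticity is evaluated at fixed points (2). One always exists by Brouwer's theorem, but there may be several. We allow any time-varying choice or mixture of them, and include the mixture in $\mathrm E$. The rules then form a differential inclusion with compact convex values and linear growth, upper semicontinuous between jumps of the data. Solutions therefore exist for all time (Filippov, 1988). Our results hold for every solution, and statements about derivatives hold for almost every $t$.

We call the weights *ideal* if $V_k=W_k$ and $B_k=-P_k=W_k^T$. This is the symmetric, self-predicting state assumed by the original theorem.

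### 2.3 Comparison to previous work

Weak feedback was used to relate contrastive Hebbian learning to backprop by Xie and Seung (2003). In energy-based and predictive coding networks, weak teaching alone is known to suffice (Scellier and Bengio, 2017; Whittington and Bogacz, 2017). At ideal weights, our single-update estimate (Lemma 2, SM) is the counterpart of that observation. Haider et al. (2021) remove neuronal response lags from the microcircuit, but still relate it to backprop through the self-predicting state.

Feedback weights can be learned through shared updates and decay (Kolen and Pollack, 1994) or through activity fluctuations (Akrout et al., 2019). We borrow from both ideas. Closest to our setting, Max et al. (2024) use fast noise to learn top-down weights in this microcircuit without phases. They derive alignment for fixed forward weights, towards an activity-weighted transpose, and study joint learning in simulations. Meulemans et al. (2022) allow strong feedback, with a control objective and separated timescales. Casnici et al. (2026) prove that direct feedback weights track moving forward weights, assuming bounded weights and updates; their limit is exactly backprop for linear networks. Liao et al. (2026) study self-organization from random connectivity in a circuit with a dedicated error stream. We know of no earlier convergence theorem for the microcircuit with all synapses plastic.

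The matched ratio has an empirical precedent. The regression parameters of Sacramento et al. (2018) give $\rho=(0.8/1.9)(0.0011875/0.0005)=1$, although the ratio plays no part in their analysis. Our Lemma 1 resembles the leakage estimates of adaptive control (Ioannou and Kokotović, 1984).

## 3 Results

### 3.1 Learning trajectories follow backprop at any feedback strength

The reference model is the feedforward network $u_k^-=W_kr_{k-1}^-$, $r_k^-=\phi(u_k^-)$, $r_0^-=x$. Its loss on the current batch is

$$L_t(W)=\mathrm E\sum_i\int_{y_i}^{u^-_{N,i}}\phi'(s)(s-y_i)\,ds+\frac\alpha2\|W\|^2 .$$

The first term is nonnegative and vanishes only when outputs equal targets. Up to normalization and an additive constant, it is the weak-teaching limit of the loss in the original theorem. With $D_k=\operatorname{diag}\phi'(u_k^-)$, backprop reads

$$e_N=y-u_N^-,\qquad e_{k-1}=W_k^TD_ke_k,\qquad -\nabla_{W_k}L_t=\mathrm E\big[D_ke_k(r^-_{k-1})^T\big]-\alpha W_k.\tag{6}$$

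Let $\chi\in[0,1]$ be any number such that $\mathrm E[r_kr_k^T]\succeq\chi I$ in all hidden layers along the solution. The choice $\chi=0$ is always valid. Define

$$\varepsilon=\frac{\beta}{\sqrt{\beta+\chi}}\le\sqrt\beta .$$

We say that the circuit is in the *backprop regime* if, in every layer,

$$\|W_k\|\le C,\qquad \|W_k-V_k\|+\|B_k+P_k\|\le C\beta\varepsilon,\qquad\|B_k-W_k^T\|\le C\beta,\tag{7}$$

and

$$\big\|\beta^{-1}\dot W+\nabla L_t(W)\big\|\le C\varepsilon.\tag{8}$$

Norms are Euclidean or Frobenius. Constants may depend on the architecture, on $\phi,\gamma,\lambda,\nu,\alpha$ and on the bound on the patterns. They do not depend on $\beta$ or on the particular data stream.

**Theorem 1.** *Let $\rho=1$ and $\alpha\ge0$, and let the initial weights have norm at most $R$. Fix $T>0$ and suppose that either*

*(a) the initial weights are ideal, and $t_0=0$; or*

*(b) $\chi>0$, and $t_0=C\log(1/\beta)$.*

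*For every constant $\beta\le\beta_0$, the circuit (2)–(4) is in the backprop regime on $[t_0,T/\beta]$. On this interval, $W(t)$ stays within $C\varepsilon$ of the solution of $\dot W^{\rm bp}=-\beta\nabla L_t(W^{\rm bp})$ started from $W(t_0)$. Here $C$ and $\beta_0>0$ also depend on $R$ and $T$, and in (b) on $\chi$. For $\chi=0$, the order $\sqrt\beta$ in (8) cannot be improved.*

The horizon $T/\beta$ is long enough for the weights to change by order one. The proof gives $u_k-v_k=\beta g^{N-k}(e_k+O(\varepsilon))$. For $g=1$, errors therefore suffer no attenuation beyond that of backprop itself, and all layers share one learning rate.

The main step concerns the mismatch $W_k-V_k$. Teaching pushes both $W_k$ and $V_k$ at order $\beta$. With matched rates these pushes cancel, leaving a drive of order $\beta^2$. Over the horizon, this could still accumulate to order $\beta$, which is as large as the error signal. However, the drive acts only along directions of presynaptic activity, and the interneuron corrects its mismatch along those same directions. This reduces the mismatch to order $\beta^{3/2}$, even when activity has low rank.

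### 3.2 The backprop regime attracts every initial condition

With weight decay, no condition on the initial weights, the activity or the horizon is needed. We also allow teaching to fade, in which case (7) and (8) refer to the current value of $\beta$.

**Theorem 2.** *Let $\rho=1$ and $\alpha>0$. There are $C,\beta_0>0$, independent of the initial weights and of $\chi$, with the following property. Let $\beta(t)$ be continuously differentiable, with $0<\beta(0)\le\beta_0$ and $-\alpha\beta^2/4\le\dot\beta\le0$. Then every solution of (2)–(4) with initial weights of norm at most $R$ is in the backprop regime whenever*

$$\int_0^t\beta(s)\,ds\ \ge\ C\log\frac{2+R}{\beta(0)}.\tag{9}$$

Constant teaching is included, and boundedness of the weights is part of the conclusion. During the transient, all four kinds of weights may move at comparable speeds, and apical potentials need not resemble errors. The proof shows that the layers settle one after another, starting from the output.

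If teaching fades to zero, the approximation error disappears and no parameter has to be small initially.

**Corollary.** *Let $\rho=1$ and $\alpha>0$, and let $\phi$ be real analytic. Present a finite training set periodically, and let $\bar L$ be the average of $L_t$ over a period. For any $\beta(0)\in(0,1)$, set*

$$\beta(t)=\frac{\beta(0)}{1+\alpha\beta(0)t/4}.$$

*From every initial condition, all weights converge. The limit is ideal, and its forward weights satisfy $\nabla\bar L(W)=0$.*

### 3.3 Unmatched rates or apical silencing can reverse learning

One might expect sufficiently fast lateral plasticity to preserve the conclusion of the original theorem. At fixed feedback strength this is false, even for a chain of two neurons.

**Theorem 3.** *Consider the 1-1-1 logistic network with $\alpha=0$ and any fixed $\gamma,\lambda$. Suppose that either*

*(a) apical weights follow (4), and $\rho\ne1$; or*

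*(b) $B_2=W_2^T$ is imposed, $P_2$ follows (5), and $\rho>0$ is arbitrary.*

*There are a fixed batch, an ideal initial state and $t_0,T>0$ such that, for all sufficiently small constant $\beta$,*

$$\dot W_1\,\frac{\partial L}{\partial W_1}>0\qquad\text{on }[t_0,T/\beta].$$

*In (b) this holds uniformly in $\kappa\ge0$, so $\kappa$ may depend on $\beta$.*

In (a), the interneuron either lags behind its partner or absorbs part of the error. In (b), the silencing rule moves $P_2$ away from $-B_2$ when the apical potential has the correct sign. These are worst-case statements. They do not conflict with successful simulations under other settings.

### 3.4 Local synapses and continuous-time neurons realize the model

To obtain (4) without reading distant weights, let each hidden pyramidal cell add a small, fast probe to its output:

$$r_k=\phi(u_k)+\sigma\xi_k(\omega t).$$

The scalar probes are smooth and 1-periodic, with mean zero, mean square one and pairwise disjoint supports. Apical synapses follow

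$$\dot B_k=\nu\Big(\frac\tau\sigma\,\xi_{k-1}\dot u_k^T-B_k\Big),\qquad \dot P_k=-\nu\Big(\frac\tau\sigma\,\xi_{k-1}\dot w_k^T+P_k\Big).\tag{10}$$

Each synapse multiplies the probe of its postsynaptic cell by the rate of change of its presynaptic potential. Whenever that probe is nonzero, the presynaptic potential is $\phi^{-1}$ of the rate that the synapse receives. The *complete system* consists of (1), (3) and (10), evaluated at instantaneous potentials. Its teaching and plasticity are never switched off.

**Proposition 4.** *In Theorems 1 and 2, $\beta_0$ can be chosen so that the following hold in the backprop regime.*

*(a) For frozen weights and pattern, (1) has a unique fixed point. It is exponentially stable and attracts all initial potentials.*

*(b) Let learning be online, with smooth $x(t),y(t),\beta(t)$, and take a compact time interval in the regime. Start the complete system at the beginning of that interval, with the same weights and any potentials. As $\omega\to\infty$, then $\sigma\to0$, then $\tau\to0$, its weights converge uniformly on the interval to those of (2)–(4).*

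## 4 Conclusions

A dendritic microcircuit can establish and maintain the conditions under which it performs backprop while it learns a task, and its feedback need not be weak. The analysis makes two predictions for such a circuit. The learning rate of an interneuron should be inversely proportional to the strength of its top-down nudging. Apical inhibition should track the excitation that the interneuron receives from the same pyramidal cell.

Several limitations remain. We retain one-to-one interneuron pairing and omit background noise. Our constants can grow rapidly with depth, and the limiting critical point need not be a global minimum. Theorem 2 concerns plasticity at fixed points, and Proposition 4 justifies that description only within the backprop regime. We have not proved global attraction for the complete system with finite membrane time constants.

---

# Supplementary Material

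## Supplementary analysis

Positive constants $C,c$ may change from line to line. We write

$$M_k=W_k-V_k,\quad A_k=B_k+P_k,\quad G_k=B_k-W_k^T,\quad \delta_k=u_k-v_k,\quad m_k=M_kr_{k-1}.$$

Let $\Delta_k(t)$ be the maximum of $\|\delta_k\|$ over the current patterns and all their fixed points. Define the diagonal matrix of secant slopes

$$D[u,v]=\operatorname{diag}\int_0^1\phi'(v+s(u-v))\,ds .$$

It is positive and uniformly bounded, and $\phi(u)-\phi(v)=D[u,v](u-v)$.

**Exact error and mismatch equations.** By (2), $w_k-z_k=\lambda(\delta_k+m_k)$ and $u_k-w_k=(1-\lambda)(\delta_k+m_k)$. Substituting into (2)–(4) gives

$$\delta_N=\beta(y-v_N),\qquad\delta_{k-1}=gB_kD[u_k,w_k](\delta_k+m_k)+\gamma A_k\phi(w_k),\tag{S1}$$

$$\dot W_k=\eta_k\mathrm E\big[D[u_k,v_k]\delta_kr_{k-1}^T\big]-\alpha\beta W_k,\tag{S2}$$

$$\dot M_k=\eta_k\mathrm E\Big[\big((D[u_k,v_k]-\rho D[w_k,z_k])\delta_k-\rho D[w_k,z_k]m_k\big)r_{k-1}^T\Big]-\alpha\beta M_k,\tag{S3}$$

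$$\dot A_k=\nu(M_k^T-A_k),\qquad\dot G_k=-\nu G_k-\dot W_k^T.\tag{S4}$$

All rates are bounded, whatever the weights. Hence (S1) implies

$$\Delta_{k-1}\le C\|B_k\|(\Delta_k+\|M_k\|)+C\|A_k\|.\tag{S5}$$

Next, take the inner product of (S3) with $M_k$ and discard the nonpositive term $-\rho\,m_k^TD[w_k,z_k]m_k$. Together with (S2), this gives

$$\|\dot W_k+\alpha\beta W_k\|\le C\Delta_k,\qquad \tfrac d{dt}\|M_k\|\le C\Delta_k-\alpha\beta\|M_k\|.\tag{S6}$$

At the output, take the inner product of (S2) with $W_N$ and use $v_i(y_i-v_i)\le y_i^2/4$. With (S1), we obtain

$$\tfrac d{dt}\|W_N\|^2\le C\beta-2\alpha\beta\|W_N\|^2,\qquad\Delta_N\le C\beta(1+\|W_N\|).\tag{S7}$$

None of the bounds for layer $k$ involves the weights of lower layers. This permits an induction from the output downwards, although the network is recurrent.

**Matched rates leave only a second-order drive.**

**Lemma 1.** *Let $\rho=1$. For every $S$ there are $\Delta_*,c,C>0$, independent of $\chi$, such that $\|W_k\|,\|M_k\|\le S$ and $\Delta_k\le\Delta_*$ imply*

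$$\tfrac d{dt}\|M_k\|^2\le-(2\alpha\beta+c\chi)\|M_k\|^2+C\Delta_k^4.\tag{S8}$$

*Proof.* Drop the layer index and take $\Delta_*\le1$. In each coordinate, $u,v,w,z$ lie in an interval of length at most $|\delta_i|+|m_i|$, inside a compact set determined by $S$. Thus $D[w,z]\succeq\mu I$ for some $\mu=\mu(S)>0$. With $K=\sup|\phi''|$, we also have

$$\|D[u,v]-D[w,z]\|_{\rm op}\le K(\Delta+\|m\|).$$

If $K\Delta_*\le\mu/4$, then

$$\begin{aligned}
m^T(D[u,v]-D[w,z])\delta-m^TD[w,z]m
&\le K\Delta^2\|m\|-\tfrac34\mu\|m\|^2\\
&\le \frac{K^2}{\mu}\Delta^4-\frac\mu2\|m\|^2 .
\end{aligned}$$

Take the inner product of (S3) with $2M$, and use $\mathrm E\|m\|^2=\operatorname{Tr}(M\,\mathrm E[rr^T]M^T)\ge\chi\|M\|^2$. ∎

**A single update near ideal weights.**

**Lemma 2.** *The bounds (7) imply (8), with a possibly larger constant.*

*Proof.* Note that $\beta/\sqrt2\le\varepsilon\le1$. By (S7) and (S5), $\Delta_k\le C\beta$ for all $k$. The identity

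$$u_k-u_k^-=W_k(r_{k-1}-r_{k-1}^-)+\delta_k$$

gives $u_k-u_k^-=O(\beta)$ by upward induction. The potentials $v_k,w_k,z_k$ are then also within $O(\beta)$ of $u_k^-$, so every secant matrix in layer $k$ equals $D_k+O(\beta)$. Equation (S1) becomes

$$\delta_N/\beta=e_N+O(\beta),\qquad\delta_{k-1}/\beta=gW_k^TD_k\,\delta_k/\beta+O(\varepsilon).$$

Therefore $\delta_k=\beta g^{N-k}(e_k+O(\varepsilon))$. Insert this into (S2), use $\eta_kg^{N-k}=1$, and compare with (6). ∎

**Tracking over a finite horizon (Theorem 1).** By (S7), $\|W_N\|\le C$ and $\Delta_N\le C\beta$ on $[0,T/\beta]$.

For (a), suppose that $\Delta_k\le C\beta$ on this interval. Then (S6) gives $\|W_k\|,\|M_k\|\le C$ and $\|\dot W_k\|\le C\beta$. For small $\beta$, Lemma 1 applies. Since $M_k(0)=0$,

$$\|M_k\|^2\le C\beta^4\min\Big\{\frac T\beta,\frac1{c\chi}\Big\}\le\frac{C\beta^4}{\beta+\chi}=C\beta^2\varepsilon^2 .$$

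Integrating (S4) from zero gives $\|A_k\|\le C\beta\varepsilon$ and $\|G_k\|\le C\beta$. In particular $B_k$ is bounded, and (S5) yields $\Delta_{k-1}\le C\beta$. We continue down to layer 1, where only the bound on $W_1$ is needed. This proves (7).

For (b), use the induction hypothesis $\Delta_k\le C(\beta+e^{-ct})$. Its integral over $[0,T/\beta]$ is bounded. Hence (S6) gives $\|W_k\|,\|M_k\|\le C$ and $\|\dot W_k\|\le C(\beta+e^{-ct})$. For small $\beta$, Lemma 1 applies after a time independent of $\beta$. Since $\chi>0$, integrating (S8) and (S4) gives, with a smaller $c$,

$$\|M_k\|+\|A_k\|\le C(\beta^2+e^{-ct}),\qquad\|G_k\|\le C(\beta+e^{-ct}).$$

After enlarging $C$, these bounds hold from time zero, and (S5) closes the induction. For $t\ge C\log(1/\beta)$ all the exponentials are at most $\beta^2$, which proves (7).

In both cases Lemma 2 gives (8). The gradients $\nabla L_t$ are uniformly Lipschitz on bounded sets. Grönwall's inequality therefore gives $\|W-W^{\rm bp}\|\le C\varepsilon$ for as long as this distance is at most one. For small $\beta$, that is the whole interval.

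**Sharpness of the square root.** Take the 1-1-1 network with $\phi(u)=\tanh(u-1)$, $\alpha=0$ and $x=y=1$. Start from ideal weights with $W_1=1+\sqrt\beta$ and $W_2=0$. The point $W^*=(1,0)$ is critical for $L$, so (8) gives

$$\|\dot W\|\le C\beta\big(\|W-W^*\|+\sqrt\beta\big)\qquad\text{on }[0,1/\beta].$$

Thus $\|W(t)-W(0)\|\le C\beta^{3/2}t$. For a small fixed $T$ and $t\le T/\beta$, it follows that $\sqrt\beta/2\le r_1\le2\sqrt\beta$, $v_2=O(\beta)$ and $m_2=O(\beta^2)$. Taylor expansion of (S3) gives

$$\dot M_2=r_1\Big(\tfrac12(1-\lambda)\phi''(0)\beta^2+O(\beta^3)\Big)-D[w_2,z_2]\,r_1^2M_2 .$$

Since $\phi''(0)>0$ and $r_1^2\le4\beta$, we get $M_2(t)\ge c\beta^{5/2}t$. By (S4), $A_2\ge c\beta^{3/2}$ on $[T/(2\beta),T/\beta]$. Finally, (S1) and (S2) give

$$\beta^{-1}\dot W_1+\partial L/\partial W_1=\eta_1\gamma D[u_1,v_1]\,\phi(w_2)A_2/\beta+O(\beta).$$

This has magnitude at least $c\sqrt\beta$, because $\phi(0)\neq0$. Theorem 1 is proved. ∎

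**Global attraction (Theorem 2).** Set $\theta(t)=\int_0^t\beta$ and $Q=(2+R)/\beta(0)$. The assumption on $\dot\beta$ implies $\theta\to\infty$ and $\beta\ge\beta(0)e^{-\alpha\theta/4}$. We say that a bound holds *eventually* if it holds whenever $\theta\ge C\log Q$, for some $C$ independent of $R$, $\chi$ and the schedule.

The averaged terms in (3) are bounded, $\beta$ is nonincreasing, and (4) averages past weights. So all weights have norm at most $C(R+1/\beta(t))$. At a time with $\theta=O(\log Q)$, the weights and $1/\beta$ are therefore at most $Q^{O(1)}$.

We use the following comparison. Suppose that $f\ge0$ and $h>0$ eventually satisfy

$$\dot f\le-pf+C_1ph,\qquad\dot h\ge-\tfrac p2h,\qquad p(t)\ge\alpha\beta(t),\tag{S9}$$

and that $f/h\le Q^{O(1)}$ when these inequalities start to hold. Then $F=f/h$ obeys $\dot F\le-\frac p2(F-2C_1)$. Its excess over $2C_1$ decays at least at rate $\alpha/2$ in $\theta$. Hence eventually $f\le(2C_1+1)h$. In each application below, the starting bound on $f/h$ follows from the preceding paragraph.

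By (S7), the comparison applies with $f=\|W_N\|^2$, $h=1$ and $p=2\alpha\beta$. So eventually $\Delta_N\le C\beta$. Now suppose that eventually $\Delta_k\le C\beta$.

1. By (S6), it applies to $f=\|W_k\|$ and $f=\|M_k\|$, with $h=1$ and $p=\alpha\beta$. Eventually both norms are at most a constant $S$, and $\|\dot W_k\|\le C\beta$.

2. Decrease $\beta_0$ so that Lemma 1 applies with this $S$. Take $f=\|M_k\|^2$, $h=\beta^4/(\beta+\chi)$ and $p=2\alpha\beta+c\chi$. Then $\Delta_k^4\le Cph$ and $\dot h/h\ge4\dot\beta/\beta\ge-\alpha\beta\ge-p/2$. So eventually $\|M_k\|\le C\beta\varepsilon$.

3. Require $\alpha\beta_0\le\nu$. By (S4), the comparison applies with $p=\nu$ to $(f,h)=(\|A_k\|,\beta\varepsilon)$ and to $(\|G_k\|,\beta)$, since in both cases $\dot h/h\ge-\alpha\beta/2$. Eventually $\|A_k\|\le C\beta\varepsilon$ and $\|G_k\|\le C\beta$.

4. Now $B_k$ is eventually bounded by a constant, and (S5) gives $\Delta_{k-1}\le C\beta$ eventually.

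For $k=1$ only the bound on $W_1$ in step 1 is needed. We have decreased $\beta_0$ finitely many times, independently of $R$ and $\chi$. Thus (7) holds under (9), and Lemma 2 gives (8). ∎

The same proofs cover two settings of the original paper in which $A_k\equiv0$. If $B_k=-P_k=W_k^T$ is imposed, the bounds of Theorems 1 and 2 hold unchanged. If $B_k=-P_k$ is held fixed, they hold without the bound on $G_k$, with $B_k$ replacing $W_k^T$ in (6) and with constants depending on $B_k$. The circuit then follows feedback alignment (Lillicrap et al., 2016).

**Convergence under fading teaching (Corollary).** The schedule satisfies $\dot\beta=-\alpha\beta^2/4$. Restart the clock once $\beta\le\beta_0$, and apply Theorem 2 with $\chi=0$. Then $M_k,A_k,G_k\to0$, $W$ is bounded, and $\dot W=O(\beta)$. It remains to show that $W$ converges to a critical point.

Let $T_0$ be the period and set $\bar W(t)=T_0^{-1}\int_t^{t+T_0}W$. Over one period, $W$ changes by $O(\beta)$ and $\beta$ by $O(\beta^2)$. Averaging (8) gives

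$$\bar W'=-\nabla\bar L(\bar W)+O(\sqrt\beta),\qquad\beta'=-\alpha\beta/4,$$

where a prime now denotes $d/d\theta$. Put $J=\|\nabla\bar L(\bar W)\|+\sqrt\beta$. For a sufficiently large $C_2$, the function $H=\bar L(\bar W)+C_2\beta$ satisfies

$$H'\le-cJ^2,\qquad\|\bar W'\|\le CJ .$$

Since $H\ge0$, it decreases strictly to a limit $H_\infty$, and $\int J^2d\theta<\infty$. As $J$ is Lipschitz in $\theta$, it tends to zero. The limit set of $\bar W$ is thus a compact set of critical points on which $\bar L=H_\infty$.

We finish with the standard argument for perturbed analytic gradient flows (cf. Huang and Takáč, 2001). The inequality of Łojasiewicz (1963) states that near a critical point $W^*$ of a real analytic function, $|\bar L-\bar L(W^*)|^q\le C\|\nabla\bar L\|$ for some $q\in[\frac12,1)$. By compactness, one $q$ works near the whole limit set. Hence $(H-H_\infty)^q\le CJ$ for large $\theta$, and

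$$-\big((H-H_\infty)^{1-q}\big)'\ge cJ\ge c\|\bar W'\|.$$

So $\bar W$ has finite length and converges. Since $W-\bar W\to0$, so does $W$. ∎

**Reversal of learning (Theorem 3).** All weights are scalars. Write $M=M_2$, $A=A_2$ and $a=a_1$. We work on $[0,T/\beta]$ with $T\le1$, and constants do not depend on $T$ or $\kappa$. Equations (S6) and (S7) do not use the apical rule. They give $|W_2|,|M|\le C$ and $\Delta_2,|\dot W_2|\le C\beta$. As long as $r_1\ge c$, (S3) gives $\frac d{dt}|M|\le C\beta-c|M|$, and hence

$$|M|\le C\beta.\tag{S10}$$

*Part (a).* Use the two inputs $x=1,2$, with $W_1(0)=0$ and $W_2(0)=1$. Set

$$d=\phi'(\tfrac12),\qquad b=d\,(y-\tfrac12),\qquad K_\rho=\Big(\frac1\rho-1\Big)\Big(1+\frac{2\phi(1/2)}{(1-\lambda)d}\Big)\ne0 .$$

Because the inputs differ, the two targets can be chosen so that $\mathrm E[bx]=1$ and $K_\rho\mathrm E[b]\mathrm E[x]=-2$.

The apical weights are bounded by (4), so $r_1\ge c$ while $|W_1|\le1$. Then (S10), (S4) and (S5) show that $A,G_2,\Delta_1$ and $\dot W_1$ are $O(\beta)$. For small $T$ these bounds persist on the whole interval. Moreover $u_1,v_1=O(T+\beta)$, and $r_1,u_2,v_2,w_2,z_2$ all equal $\frac12+O(T+\beta)$. Equation (S3) becomes

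$$\frac d{dt}\frac M\beta=\frac{1-\rho}2\,\mathrm E[b]-\frac{\rho d}4\,\frac M\beta+O(T+\beta).$$

Put $\zeta=T+\beta+e^{-ct}$. By this equation and (S4), both $M/\beta$ and $A/\beta$ equal $2(\rho^{-1}-1)\mathrm E[b]/d+O(\zeta)$. Then (S1) gives $\delta_1/(g\beta)=b+K_\rho\mathrm E[b]+O(\zeta)$, so

$$\dot W_1/\beta=\phi'(0)\big(\mathrm E[bx]+K_\rho\mathrm E[b]\mathrm E[x]\big)+O(\zeta)=-\phi'(0)+O(\zeta).$$

Meanwhile (6) gives $\partial L/\partial W_1=-\phi'(0)+O(T)$. Choosing $T,\beta$ small and $t_0$ large proves the claim.

*Part (b).* Use $x=y=1$, $W_1(0)=0$ and $W_2(0)=-1$. Stop the solution if $W_1=-1$ or $|A|=1$. Until then $r_1\ge c$ and (S10) holds. For small $T$ we have $W_2<0$, so $c\beta\le\dot W_2\le C\beta$ and $\partial L/\partial W_1>0$. Since $\dot W_1$ has the sign of $a$, we must show that $a>0$. We have

$$a=W_2\big(\phi(u_2)-\phi(w_2)\big)+A\phi(w_2),\qquad\dot A=\dot W_2-\kappa\,\mathrm E[a\phi(w_2)].\tag{S11}$$

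The first term of $a$ is $O(\beta)$, and $\phi(w_2)\ge c$. So $a$ has the sign of $A$ whenever $|A|\ge C_0\beta$, for a suitable $C_0$. It follows that

$$-C_0\beta\le A\le C_0\beta+CT,\qquad |a|+|\dot W_1|\le C(T+\beta).$$

Let $M_*=(\rho^{-1}-1)(1/\phi(W_1)-W_2)$. Since $r_1=\phi(W_1)+O(|a|)$, (S3) reads

$$\dot M=p(t)(\beta M_*-M)+O(\beta(T+\beta)),\qquad c\le p\le C .$$

Also $\dot M_*=O(T+\beta)$. Integrating gives $|M-\beta M_*|\le C\beta\zeta$, and therefore $|\dot M|\le C\beta\zeta$.

Substitute $r_1=\phi(W_1+\gamma a)$ and (2) into the first equation of (S11), and write it as $a=\Psi(a;W_1,W_2,M,A)$. Here

$$u_2-w_2=(1-\lambda)\big(\beta(1-W_2r_1)+Mr_1\big).$$

The partial derivatives of $\Psi$ in $a,W_1,W_2$ are thus $O(\beta+|A|)$. The derivative in $M$ is $O(1)$, and the derivative in $A$ is at least $c$. For small $T$ and $\beta$, $\Psi$ is a contraction in $a$. So $a$ is unique and has the sign of $\psi=\Psi(0;W_1,W_2,M,A)$.

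Whenever $\psi\le0$, we have $a\le0$. Then $\dot A\ge c\beta$, and $A,a,\dot W_1$ are $O(\beta)$. At such times the chain rule gives

$$\dot\psi\ge c\beta-C\beta^2-C\beta\zeta\ge c\beta/2,$$

provided that $T,\beta$ are small and $t$ exceeds a constant. Since $\psi\ge-C\beta$ throughout, $\psi$ becomes positive by a time $t_0$ independent of $\beta$ and $\kappa$, and stays positive. Before $t_0$ we have $W_1\ge-C\beta$, and afterwards $W_1$ increases. As $|A|<1$, the solution is never stopped. ∎

**Stability of the membrane dynamics (Proposition 4a).** Suppose that all weights are bounded by $S$, and that $\beta,\|M_k\|,\|A_k\|\le s\le\frac12$. Put $d_k=u_k-w_k$. Equations (1) become

$$\tau\dot d_k=-\frac{d_k}{1-\lambda}+M_kr_{k-1}+j_k,\qquad\tau\dot u_k=-u_k+W_kr_{k-1}+j_k,$$

where $j_N=\frac\beta{1-\beta}(y-u_N)$ and

$$j_{k-1}=\gamma B_k\big(\phi(u_k)-\phi(u_k-d_k)\big)+\gamma A_k\phi(u_k-d_k).$$

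Because $\phi$ is bounded, $\tau\frac d{dt}\|u_k\|\le-\|u_k\|+C$. In addition,

$$\begin{aligned}
\tau\tfrac d{dt}\|d_N\|&\le-\|d_N\|+Cs(1+\|u_N\|),\\
\tau\tfrac d{dt}\|d_k\|&\le-\|d_k\|+C(s+\|d_{k+1}\|)\qquad(k<N).
\end{aligned}$$

Choosing constants successively, we obtain a compact convex set $\{\|u_k\|\le C,\ \|d_k\|\le C_ks\}$ that every trajectory enters and never leaves.

Order the variables as $(d_N,\dots,d_2,u_1,\dots,u_N)$. On this set, the Jacobian of the right-hand sides is a block lower triangular matrix plus $O(s)$. The triangular matrix is bounded, with diagonal blocks $-I/(1-\lambda)$ or $-I$.

Multiply the $i$-th block of variables by $b^i$, with $0<b<1$. The symmetric part of the Jacobian is then at most $(-1+Cb+Csb^{-2N})I$. Choosing first $b$ and then $s$ small makes it at most $-I/2$. The flow contracts on an absorbing convex set, which proves uniqueness, exponential stability and global attraction. By (7), a small $\beta_0$ ensures the required bound $s$, also in a neighbourhood of the weight trajectory. ∎

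**Reduction of the complete system (Proposition 4b).** We use two classical results on compact time intervals.

*Periodic averaging* (Sanders et al., 2007, Chapter 2). Let $F(X,t,s)$ be $C^1$ and 1-periodic in $s$. As $\omega\to\infty$, the solution of $\dot X=F(X,t,\omega t)$ converges uniformly to that of $\dot X=\int_0^1F(X,t,s)\,ds$ with the same initial value, provided that the latter exists on the interval.

*Tikhonov's theorem* (Khalil, 2002, Theorem 11.1). Consider $\dot X=F(X,Z,t)$ and $\tau\dot Z=\Gamma(X,Z,t)$, with $F,\Gamma$ of class $C^2$. Suppose that the frozen fast system has a $C^2$ equilibrium $Z_*(X,t)$ which is uniformly exponentially stable near the reduced trajectory and attracts the initial value of $Z$. Then, as $\tau\to0$, $X$ converges uniformly to the solution of $\dot X=F(X,Z_*(X,t),t)$.

Substitute (1) into (10). At a fixed state, $\tau\dot u_k$ is a probe-free term plus $\sigma W_k\xi_{k-1}+\sigma\gamma B_{k+1}\xi_{k+1}$, where the last term is absent if $k\ge N-1$. Likewise, $\tau\dot w_k$ is a probe-free term plus $\sigma V_k\xi_{k-1}$. The probes have mean zero and are orthonormal, so the period averages are

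$$\Big\langle\frac\tau\sigma\xi_{k-1}\dot u_k^T\Big\rangle=W_k^T,\qquad\Big\langle\frac\tau\sigma\xi_{k-1}\dot w_k^T\Big\rangle=V_k^T .$$

Averaging therefore gives exactly (4) and the probe-free equations (1). The averaged system has linear growth, so its solution exists on the interval. As $\sigma\to0$, the averaged basal rules converge locally uniformly to the probe-free rules (3), and the solutions converge by continuous dependence.

Finally, part (a) supplies the stability hypothesis of Tikhonov's theorem. It also shows that the Jacobian at the fixed point is invertible, so the fixed point is $C^2$ in the weights and time. Letting $\tau\to0$ yields (2)–(4). ∎
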